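# Secure Aggregation of Sparse Vectors in the Shuffled Model, and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning and analytics, a user's contribution is often a sparse vector in a huge space. The *invisibility cloak* protocol computes a sum from anonymous messages and reveals nothing else, but every user pays for the whole sum. For $n$ users with $s$-sparse vectors of dimension $d$, this is about $\min\{d,ns\}$ messages each.

We show that $s\cdot(ns)^{o(1)}$ messages suffice, even when the dimension and the inverse security error are $2^{n^{o(1)}}$ and 90% of the users collude with the server. The protocol has one round, needs no computational assumption, and always returns the exact sum. More generally, with $h$ honest users the optimal number of messages is $s+\min\{d,ns\}/h$, up to a subpolynomial factor.

Some overhead is unavoidable, and we trace it to *locally decodable codes*. Every collusion-resilient protocol that sums binary unit vectors with $m=O(1)$ messages yields an $m$-query locally decodable code, however long its messages are and however its analyzer works. Conversely, linear codes with constant query complexity and polynomial length would give constant-message protocols for polynomially many users.

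## 1 Introduction

We study exact summation in the shuffled model. Each of $n$ users holds an input $x_i$ from a subset $X$ of an abelian group. A randomized *encoder*, the same for all users, turns $x_i$ into $m$ messages. A *shuffler* puts the $nm$ messages in random order, and an *analyzer* must recover $\sum_i x_i$ from the result.

The privacy requirement is the one that Ghazi, Pagh and Velingker [16] call privacy under *sum-preserving changes*: any two datasets with the same sum must produce nearly the same shuffled messages. Their invisibility cloak, which is the split-and-mix protocol of Ishai et al. [19], achieves this by sending random additive shares of each input. They asked how few messages are enough.

When $X$ is a whole finite field, the answer is known. For inverse-polynomial security error it is $\Theta(1+\log_n|X|)$ [3, 15], so the cost is governed by the length of an input. This is no longer so when $X$ is a small part of the group. A user who updates a few rows of an embedding table, or reports a few key–value pairs, has a short input, but its additive shares are dense. Sharing only the nonzero entries reveals how many users touched each coordinate, including coordinates whose contributions cancel. We ask whether a user can pay only for her own input and still reveal nothing but the sum.

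### 1.1 Our Results

A protocol is *exact* if it always outputs the sum. It is *$(\varepsilon,\delta,h)$-private* if the shuffled messages of any $h$ or more users are $(\varepsilon,\delta)$-differentially private under sum-preserving changes (Definition 1). Thus $n-h$ users may collude with the analyzer, and $\varepsilon=0$ is statistical security.

Let $X_{d,s,k}$ be the set of vectors in $\{-k,\dots,k\}^d$ with at most $s$ nonzero entries. Throughout, $1\le s\le d$, $2\le h\le n$, $0<\delta\le 1/2$, logarithms are binary, and
$$D=\min\{d,ns\},\qquad \Lambda=\log(ndk/\delta).$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\gamma\in(0,1]$, there is an exact $(0,\delta,h)$-private protocol for $X_{d,s,k}$ in which each user sends at most*
$$\Lambda^{C/\gamma}\left(s+\frac{D^{1+\gamma}}{h}\right)$$
*messages of $O(\Lambda)$ bits. The same holds, with $k=1$, for $s$-sparse vectors in $\mathbb F_2^d$.*

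Optimizing $\gamma$ gives
$$m\le (s+D/h)\cdot\Lambda^{O(1)}\,2^{O(\sqrt{\log D\,\log\Lambda})}.$$
For $h=\Omega(n)$ and $\Lambda=n^{o(1)}$ this is $s\cdot(ns)^{o(1)}$. If $d\le h^{0.99}$, a constant $\gamma$ gives $s\cdot\Lambda^{O(1)}$ messages.

The next theorem shows that $s+D/h$ is the right main term, and that the overhead cannot be constant.

**Theorem 2.** *For any finite $\varepsilon$ and any message alphabet, an exact $(\varepsilon,1/2,h)$-private protocol for $X_{d,s,1}$ has*
$$m=\Omega\left(\frac{s+D/h}{\log(nd)}\right).$$
*If $d\ge n$, then also $m=\Omega(\log n/\log\log n)$, even for $s=1$ and $h=n$.*

In particular, the bound $O(1+\log_n|X|)$ fails for general input sets. One might still hope for constantly many messages when $n$ is a large polynomial in $d$. Our last theorem ties this to a long-standing problem in coding theory.

**Theorem 3.** *Let $X=\{e_1,\dots,e_d\}\subseteq\mathbb F_2^d$, where $d\ge2$ and $n\ge4$.*

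*(a) Suppose an $m$-message protocol for $X$ is $(\varepsilon,1/10,\lfloor n/2\rfloor)$-private and outputs the sum with probability at least $9/10$ on every dataset. Then there is a binary $m$-query locally decodable code that encodes $2^{-O(m)}\min\{d,n\}$ bits into at most $nm$ bits. It tolerates an $e^{-\varepsilon}2^{-O(m)}$ fraction of errors with decoding advantage $2^{-O(m)}$.*

*(b) Suppose there are binary linear locally decodable codes of polynomial length whose query complexity, error tolerance and advantage are constants. Then for every constant $c>0$ and all $n\ge d^{O(1)}$ there is an exact $(0,n^{-c},\lfloor n/2\rfloor)$-private protocol for $X$ with $O(1)$ messages of $O(\log n)$ bits.*

Up to the distinction between linear and general codes, constant-message aggregation with polynomially many users is therefore equivalent to the existence of constant-query codes of polynomial length. All constant-query constructions that we know of have superpolynomial length [11, 23].

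Part (a) also transfers known lower bounds. For fixed $\varepsilon$ and large $n$, two messages force $d=O(\log n)$ [22], three force $d\le n^{1/3}\log^{O(1)}n$ [1], and any constant number $m$ forces $d=O(n^{1-1/m})$ [21].

### 1.2 Discussion of Related Work and Applications

**Federated Learning.** Kairouz et al. [20] ask for communication-efficient training of sub-models that hides which sub-model each user chose. Theorem 1 handles the aggregation step in the shuffled model. Earlier single-server protocols, whether interactive [5] or based on shuffling and computational assumptions [12], have communication at least linear in the length of the summed vector. Sparse vectors can be handled cheaply with two non-colluding servers and distributed point functions [2, 17], which gives computational security.

**Aggregation in the Shuffled Model.** The best previous exact method that we know of compresses the inputs with a sparse-recovery sketch [6] and applies the cloak to each coordinate. The sketch must be long enough to hold the sum. For large $d$, Theorem 1 improves on this by a factor of nearly $n$ (Figure 1). Private histogram protocols such as [13] are incomparable: they protect against single-user changes and return noisy counts.

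| Method | Messages per user | What the analyzer learns |
|---|---|---|
| Cloak on every coordinate [3, 15, 16, 19] | $d$ | The sum |
| Sketch [6], then cloak | $\min\{d,ns\}$ | The sum |
| Cloak on nonzero entries only | $s$ | The sum, and how many users touched each coordinate |
| *Theorem 1* | $(s+D/h)\,(ns)^{o(1)}$ | The sum |
| *Theorem 2 (lower bound)* | $s+D/h$ | The sum |

***Figure 1:*** *Exact aggregation of $s$-sparse vectors, for $\Lambda=n^{o(1)}$. Factors polynomial in $\Lambda$ are omitted.*

**Private Set Union.** Suppose each user holds at most $s$ keys and attaches a random string in $\mathbb F_2^\sigma$ to each. The distribution of the sum depends only on the union of the sets, and the sum identifies that union except with probability $ns2^{-\sigma}$. Theorem 1 thus computes the union in one round, without revealing multiplicities, with almost linear total communication when $h=\Omega(n)$.

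**Sources of the Techniques.** Hiding an index on a random curve comes from instance hiding and private information retrieval [4, 10]. Ishai et al. [19] mix such curves with noise points on an anonymous channel to obtain computationally private retrieval. Ishai, Kelkar, Lee and Ma [18] obtain statistically private retrieval in the shuffled model. We use curves for writing, so we must also hide the values that accumulate.

Zero-sum cover messages drawn from a small generating set appear in [14]. Lemma 1 is a form of Poisson moment matching, which [9] uses in the shuffled model. The subsampling in Theorem 2 follows Katz and Trevisan [21]. Theorem 3(a) borrows from Briët and de Wolf [8] the idea of measuring a quantum code to get a classical one, and uses a lemma of Briët, Dvir and Gopi [7].

### 1.3 The Sparse Cloak Protocol

We first work over a finite field $\mathbb F$. Users write to a set of *sites*, from which the sum is recovered by a linear map. We write $\mathbf 1_z$ for the unit vector of site $z$.

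A *layout* for $\mathbb F^d$ with parameters $(L,b,\ell,t)$, where $t\ge1$, has three parts.

- A set $Z$ of $L$ sites and a linear map $\pi:\mathbb F^Z\to\mathbb F^d$.
- A basis $\mathcal R$ of $\ker\pi$ whose members, called *relations*, have at most $b$ nonzero entries.
- For each $u\in[d]$, a random *probe sequence* $(z_j,\beta_j)_{j\le\ell}$ in $Z\times\mathbb F$ that always satisfies $\pi(\sum_j\beta_j\mathbf 1_{z_j})=e_u$. For every $J\subseteq[\ell]$ with $|J|\le t$, the distribution of $(z_j)_{j\in J}$ must not depend on $u$.

A *packet* is a pair consisting of a site and a value. The encoder has further parameters $\mu,\rho,K,m_0$.

> **Algorithm 1: Sparse Cloak Encoder**
>
> **Input:** $x\in\mathbb F^d$, written as a sum of exactly $s$ terms $v\,e_u$, where $v=0$ is allowed.
>
> 1. For each term $v\,e_u$, draw a probe sequence for $u$ and create the $\ell$ packets $(z_j,v\beta_j)$.
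> 2. Repeat $\rho$ times: draw $R\in\mathcal R$ and $\alpha\in\mathbb F$ uniformly, and create a packet $(z,\alpha R_z)$ for each $z$ in the support of $R$.
> 3. Draw $N\sim\mathrm{Poi}(\mu L/h)$. Create $\min\{N,K\}$ packets of value $0$ at independent uniform sites.
> 4. Replace each packet $(z,v)$ by messages $(z,y_1),\dots,(z,y_{m_0})$, where the $y_i$ are uniform subject to having sum $v$.
> 5. Pad with a symbol $\bot$ to $m=m_0(s\ell+\rho b+K)$ messages.

> **Algorithm 2: Analyzer**
>
> For each site $z$, let $w_z$ be the sum of the values in the messages tagged $z$. Return $\pi(w)$.

Step 1 contributes $x$ to $\pi(w)$, and Steps 2 and 3 contribute zero. The protocol is therefore exact.

**Privacy Intuition.** Step 4 runs the original cloak at every site, so the analyzer learns only the number of packets there and their total value. Step 2 makes the vector of totals uniform among those that decode to the correct sum. Step 3 hides the packet counts, because Poisson noise strongly suppresses differences that appear only in correlations of more than $t$ probes. No user covers all sites and relations. The honest users share this work, which accounts for the term $D/h$.

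## 2 Analysis

**Overview.** We prove privacy for an arbitrary layout, and obtain Theorem 1 from a layout based on low-degree polynomials. The lower bounds rest on one observation: a private transcript can be explained in many ways, and so contains many disjoint encodings of almost any given input. Counting gives Theorem 2. For Theorem 3(a), these encodings become the query sets of a local decoder.

### 2.1 Preliminaries

**Notation.** We write $\mathrm{TV}$ for total variation distance. Message alphabets are finite but otherwise arbitrary, and users have independent randomness. For $\mathbf x\in X^j$, the *transcript* $\mathcal T(\mathbf x)$ consists of the $jm$ messages of these users in uniformly random order.

**Definition 1.** A protocol is *$(\varepsilon,\delta,h)$-private* if for all $h\le j\le n$, all $\mathbf x,\mathbf x'\in X^j$ with the same sum, and all sets $\mathcal E$ of transcripts,
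$$\Pr[\mathcal T(\mathbf x)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal T(\mathbf x')\in\mathcal E]+\delta .$$

**The Scalar Cloak.** We use the following analysis of split-and-mix.

**Fact 1** ([15, Theorem 3]). *There is an absolute constant $C_0$ with the following property. Let $c\ge4$, $0<\eta<1$ and $m_0\ge C_0(1+\log_c(|\mathbb F|/\eta))$. Split each of $c$ given field elements into $m_0$ uniform additive shares and shuffle all shares. The result is $\eta$-close in $\mathrm{TV}$ to a uniform sequence of $cm_0$ elements with the same total.*

**Codes.** Consider a map $\mathcal C:\{0,1\}^\kappa\to\{0,1\}^N$ together with, for each $i\in[\kappa]$, a randomized decoder that non-adaptively reads at most $q$ bits.

- It is a *$(q,\theta,\eta)$-locally decodable code* if, for all $a$ and $i$, the decoder returns $a_i$ with probability at least $1/2+\eta$ from any word within distance $\theta N$ of $\mathcal C(a)$.
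- It is a *$(q,c,\eta)$-average-case smooth code* if each decoder reads each position with probability at most $c/N$, and the decoder for $i$ returns $a_i$ from $\mathcal C(a)$ with probability at least $1/2+\eta$ when $a$ and $i$ are uniform.

**Fact 2** ([7, Lemma 1.11]). *A $(q,c,\eta)$-average-case smooth code from $\kappa$ bits to $N$ bits yields a $(q,\Omega(\eta/c),\Omega(\eta))$-locally decodable code from $\Omega(\eta^2\kappa/\log(1/\eta))$ bits to $N$ bits.*

### 2.2 Common Lemmas

**Lemma 1.** *Let $(z_j)$ and $(z'_j)$ be random sequences in $Z^\ell$ whose marginals agree on every set of at most $t$ indices, where $t\ge1$. Let $N\in\mathbb Z^Z$ be independent of them, with independent $\mathrm{Poi}(\mu)$ entries, where $\mu\ge\ell^2$. Then*
$$\mathrm{TV}\Big(N+\sum_j\mathbf 1_{z_j},\ N+\sum_j\mathbf 1_{z'_j}\Big)\le(\ell^2/\mu)^{(t+1)/2}.$$

*Proof.* Put $\nu=\mu/\ell$ and write $N_z=\sum_{j\le\ell}N_{j,z}$ with independent $N_{j,z}\sim\mathrm{Poi}(\nu)$. It suffices to compare the arrays obtained by adding $1$ at the cells $(j,z_j)$ and at the cells $(j,z'_j)$.

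Let $\xi_{j,z}=N_{j,z}/\nu-1$. These variables are independent, with mean $0$ and variance $1/\nu$. For fixed $(z_j)$, the density of the incremented array with respect to the original one is $\prod_j(1+\xi_{j,z_j})$. Averaging over $(z_j)$ gives the density
$$\sum_{J\subseteq[\ell]}f_J,\qquad f_J=\mathbf E_{(z_j)}\prod_{j\in J}\xi_{j,z_j}.$$
Define $f'_J$ in the same way from $(z'_j)$. Then $f_J=f'_J$ for $|J|\le t$, and $\|f_J\|_2,\|f'_J\|_2\le\nu^{-|J|/2}$ for all $J$. The functions $f_J-f'_J$ are pairwise orthogonal, since for two distinct sets some row $j$ occurs in only one of them. Total variation distance is at most half the $L^2$ distance of the densities, so
$$\mathrm{TV}^2\le\sum_{i>t}\binom{\ell}{i}\nu^{-i}\le\sum_{i>t}\frac{(\ell^2/\mu)^i}{i!}\le(\ell^2/\mu)^{t+1}.\qquad\square$$

**Lemma 2.** *Let $p$ be prime and let $d,r,t\ge1$. After padding the dimension with unused coordinates, there is a layout for $\mathbb F_q^d$ with privacy parameter $t$, where $q$ is a power of $p$ and*
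$$b,\ell\le q\le 2ptr\,d^{1/r},\qquad L=q^r\le d\,(2ptr)^r.$$

*Proof.* Let $a=\lceil d^{1/r}\rceil$, and let $q$ be the least power of $p$ that exceeds $tra$. Fix $H\subseteq\mathbb F_q$ of size $a$ and index the coordinates by $H^r$. The sites are $Z=\mathbb F_q^r$.

For $\alpha\in H$, let $P_\alpha$ be the polynomial of degree less than $a$ that is $1$ at $\alpha$ and $0$ on the rest of $H$. For $u\in H^r$ define
$$g_u(z)=\prod_{i=1}^rP_{u_i}(z_i),\qquad \pi(w)_u=\sum_{z\in Z}w_z\,g_u(z).$$
Then $\pi(\mathbf 1_u)=e_u$ for $u\in H^r$, so $\ker\pi$ has dimension $q^r-a^r$.

*Relations.* For $z\notin H^r$, let $i$ be the first index with $z_i\notin H$, and take
$$\mathbf 1_z-\sum_{\alpha\in H}P_\alpha(z_i)\,\mathbf 1_{z[i\leftarrow\alpha]},$$
where $z[i\leftarrow\alpha]$ is $z$ with its $i$th entry replaced by $\alpha$. This vector has at most $a+1\le q$ nonzero entries. It lies in $\ker\pi$ because each $g_u$ has degree less than $a$ in the $i$th variable. Its sites other than $z$ have fewer entries outside $H$ than $z$ has. These $q^r-a^r$ vectors are therefore independent, and form a basis of $\ker\pi$.

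*Probes.* Draw $v_1,\dots,v_t\in\mathbb F_q^r$ uniformly and let $\phi(\lambda)=u+\sum_{i=1}^t\lambda^iv_i$. The probe sequence for $u$ is $(\phi(\lambda),-1)_{\lambda\ne0}$. Any $t$ of its sites are independent and uniform. For each $u'$, the polynomial $g_{u'}\circ\phi$ has degree at most $tr(a-1)<q-1$, so its values on $\mathbb F_q$ sum to zero. Hence $-\sum_{\lambda\ne0}g_{u'}(\phi(\lambda))=g_{u'}(u)$, which says that the sequence decodes to $e_u$. $\square$

The next lemma is a standard sketching argument.

**Lemma 3.** *Let $w=\lceil\log(3d)\rceil$. There is a $0/1$ matrix $B$ with $d$ columns, $32nsw$ rows and $w$ ones per column that is injective on $ns$-sparse vectors, both over $\mathbb Z$ and over $\mathbb F_2$.*

*Proof.* It suffices that for every set of $j$ columns, $1\le j\le2ns$, some row has exactly one $1$ in those columns. Divide the rows into $w$ blocks of size $32ns$, and let each column choose one uniform row in each block.

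If a block contains no suitable row for a given set, then at least $j/2$ of its columns chose a row already taken by an earlier column of the set. This has probability at most $2^j16^{-j/2}=2^{-j}$. The probability that some set fails in all blocks is at most $\sum_{j\ge1}d^j2^{-jw}\le1/2$. $\square$

### 2.3 Analysis of Privacy under Sum-Preserving Changes

**Lemma 4.** *Let $0<\eta<1$, $\mu\ge\max\{\ell^2,16\}$ and $m_0\ge C_0(1+2\log_\mu(|\mathbb F|/\eta))$. Then Algorithm 1 is $(0,\delta^*,h)$-private for*
$$\delta^*=ns\left(\frac{\ell^2}{\mu}\right)^{(t+1)/2}+2\Big(n\Pr[\mathrm{Poi}(\mu L/h)>K]+Le^{-\mu/8}+L\eta+Le^{-\rho h/L}\Big).$$

*Proof.* Fix the inputs of $j$ users, where $h\le j\le n$, and let $\sigma$ be their sum. We simplify the transcript in three steps.

*Removing the cap.* The transcript can be generated from the multiset of messages other than $\bot$. Removing the cap $K$ changes this multiset with probability at most $n\Pr[\mathrm{Poi}(\mu L/h)>K]$. Without the cap, the numbers of Step 3 packets at the sites are independent Poisson variables of mean $\mu j/h\ge\mu$.

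*Reducing to counts and totals.* Let $c_z$ be the number of packets at $z$, and let $w_z$ be their total value. By a Chernoff bound, all $c_z$ are at least $\mu/2\ge\sqrt\mu$, except with probability $Le^{-\mu/8}$. Condition on packets for which this holds, and apply Fact 1 at each site. The messages are $L\eta$-close to the output of a simulator that sees only $(c,w)$ and places, at each site $z$, $c_zm_0$ uniform values with sum $w_z$.

*Randomizing the totals.* The probability that some relation is never drawn in Step 2 is at most $Le^{-\rho h/L}$. Condition on all choices in Steps 1–3 except the coefficients $\alpha$. This determines $c$. If every relation was drawn, the total contribution of Step 2 is uniform on $\ker\pi$, so $w$ is uniform on $\pi^{-1}(\sigma)$. Thus $(c,w)$ is $Le^{-\rho h/L}$-close to $(c,U)$, where $U$ is uniform on $\pi^{-1}(\sigma)$ and independent of $c$.

Up to the four errors in parentheses, the transcript is now a fixed randomized function of $c$ and $\sigma$. Two datasets with sum $\sigma$ each incur these errors, and it remains to compare their count vectors.

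The vector $c$ is a sum of independent contributions from $js$ probe sequences, from Step 2, and from Step 3. Replace the probe sequences of one dataset by those of the other, one at a time. By Lemma 1, each replacement changes the distribution of $c$ by at most $(\ell^2/\mu)^{(t+1)/2}$. $\square$

*Proof of Theorem 1.* If $d>ns$, each user first multiplies her input by the matrix $B$ of Lemma 3. The sum of the images determines the sum of the inputs, and equal sums have equal images. In either case we are left with dimension $d'=O(D\Lambda)$, sparsity $s'=O(s\Lambda)$, and a sum whose entries have absolute value at most $nsk$.

Take the first $\lceil\log(2nsk+1)\rceil=O(\Lambda)$ primes, each of size $\Lambda^{O(1)}$. For each such prime $p$, run an independent copy of Algorithm 1 on the inputs modulo $p$, and label its messages with $p$. The Chinese remainder theorem recovers the sum. For inputs over $\mathbb F_2$, use only $p=2$. It suffices to make each copy $(0,\delta',h)$-private, where $\delta'$ is $\delta$ divided by the number of copies.

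Let $t=\lceil\log(2ns'/\delta')\rceil=O(\Lambda)$. Since $\log d'=O(\Lambda)$ and $\Lambda\ge2$, there is an absolute constant $C_1\ge1$ such that $2ptr\le\Lambda^{C_1}$ whenever $r\le1+\log d'$. Apply Lemma 2 in dimension $d'$ with
$$r=\max\left\{1,\left\lceil\frac{\gamma\log d'}{C_1\log\Lambda}\right\rceil\right\}.$$
Then $(d')^{1/r}\le\Lambda^{C_1/\gamma}$ and $(2ptr)^r\le\Lambda^{C_1}(d')^\gamma$. Hence
$$b,\ell\le q\le\Lambda^{O(1/\gamma)},\qquad q\le L\le\Lambda^{O(1)}D^{1+\gamma}.$$

With $\theta=\delta'/16$, choose
$$\mu=4\ell^2+16+8\ln\frac L\theta,\qquad \rho=\left\lceil\frac Lh\ln\frac L\theta\right\rceil,\qquad K=\left\lceil\frac{6\mu L}h+\log\frac n\theta\right\rceil,\qquad \eta=\frac\theta L .$$
Then $m_0=O(\Lambda)$ meets the condition of Lemma 4. The first term of $\delta^*$ is at most $\delta'/2$. Each term in parentheses is at most $\theta$; for the Poisson tail we use $\Pr[\mathrm{Poi}(\lambda)\ge K]\le(e\lambda/K)^K\le2^{-K}$ when $K\ge6\lambda$. Thus $\delta^*\le\delta'$.

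Over all copies, a user sends
$$O(\Lambda)\cdot m_0(s'\ell+\rho b+K)\le\Lambda^{O(1/\gamma)}(s+D^{1+\gamma}/h)$$
messages. Each names a prime, a site and a field element, which takes $O(\Lambda)$ bits. $\square$

For $d\le ns$, the encoder and analyzer are explicit and run in time polynomial in $n$, $d$ and $\Lambda$. For $d>ns$, the matrix $B$ comes from the probabilistic method, and we make no claim about decoding time.

### 2.4 Resilience Against Colluding Users, and Its Cost

A coalition of the analyzer and at most $n-h$ users can generate its view from its own messages and the transcript of the remaining users. By Definition 1 it learns essentially only their sum. This holds even if the coalition deviates from the encoder, although it can then corrupt the output. We now show that the cost of this guarantee in Theorem 1 is nearly optimal.

**Lemma 5.** *An exact $(\varepsilon,1/2,h)$-private protocol for $X_{d,s,1}$ satisfies*
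$$(eh)^m\ge2^{s-1}\qquad\text{and}\qquad D\le 27\,m\,h^{1-1/m}\log(nm+1).$$

*Proof.* An *encoding* of $x$ is a multiset that the encoder outputs on $x$ with positive probability. By exactness, different inputs have no encoding in common.

Let $Y$ be the transcript of $h$ users with input $0$, and put $g=\lfloor h/2\rfloor$. For an input $x$, consider $g$ copies of $x$ and $g$ copies of $-x$, with one extra zero if $h$ is odd. This dataset has sum zero. By privacy, $Y$ is one of its possible transcripts with probability at least $1/2$. In that case $Y$ contains encodings of $x$ on $g$ disjoint sets of positions.

Apply this to the $2^s$ binary vectors supported on a fixed set of $s$ coordinates. In expectation, at least half of them have an encoding in $Y$. Hence $2^{s-1}\le\binom{hm}{m}\le(eh)^m$.

For the second inequality, keep each position of $Y$ independently with probability $g^{-1/m}$. Let $Q$ be the set of symbols that are kept, together with those of one fixed encoding of $0$. Since $g\ge h/3$,
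$$\mathbf E|Q|\le hm\,g^{-1/m}+m\le4m\,h^{1-1/m}.$$
Each input has an encoding that uses only symbols of $Q$ with probability at least $\frac12(1-(1-1/g)^g)>0.3$.

Fix $J=\min\{n,\lfloor d/s\rfloor\}$ disjoint blocks of $s$ coordinates, so that $Js\ge D/2$. Let $A_i$ be the set of binary vectors supported on block $i$ that have an encoding over $Q$. It contains $0$. By concavity,
$$\log|A_i|\ge s\,\frac{|A_i|-1}{2^s-1},$$
so $\mathbf E\log|A_i|\ge0.3s$.

Give user $i$ an input from $A_i$ for $i\le J$, and give the other users $0$. This produces $\prod_i|A_i|$ different sums. Each has a possible transcript over $Q$, and by exactness these transcripts differ as multisets. Therefore $\prod_i|A_i|\le(nm+1)^{|Q|}$. Taking logarithms and expectations gives $0.15D\le4m\,h^{1-1/m}\log(nm+1)$. $\square$

*Proof of Theorem 2.* The first bound is trivial if $m\ge d$. Otherwise Lemma 5 gives $m=\Omega(s/\log n)$ and $m=\Omega(D/(h\log(nd)))$.

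If $d\ge n$, then $D\ge n\ge h$, and Lemma 5 gives $n^{1/m}\le27m\log(nm+1)$. So either $m>\log n$ or $n^{1/m}=O(\log^2n)$. In both cases $m=\Omega(\log n/\log\log n)$. $\square$

### 2.5 Analysis of Constant-Message Protocols

Fix a protocol as in Theorem 3(a), and put $\kappa=\min\{d,\lfloor n/4\rfloor\}$. Its analyzer may err and need not be linear, so there is no generator matrix to read off. We obtain codewords by Fourier sampling from its answers on random parts of one transcript.

**The Experiment.** Take $j$ users with independent uniform inputs from $\{e_1,\dots,e_\kappa\}$, and *mark* each user independently with probability $1/2$. We use the following notation.

- $Y$ is the transcript, and $e_I$ is the input of user 1.
- $A\subseteq[jm]$ is the set of positions of the messages of user 1.
- $S\subseteq[jm]$ is the set of positions of the messages of marked users.
- $S_0=S\setminus A$ and $S_1=S\cup A$.

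The set $S$ equals $S_0$ or $S_1$ according to a fair bit that is independent of $(Y,I,A,S_0)$. Define
$$p_y(T)=\Pr[S=T\mid Y=y],\qquad q(T)=\Pr[S_0=T\mid Y,I,A],$$
$$\omega(y,i,v)=\Pr[v\in A\mid Y=y,I=i],$$
with $\omega=0$ if the conditioning event is impossible.

**Lemma 6.** *There are an integer $j$ with $n/2<j\le n$ and functions $F_y:2^{[jm]}\to\mathbb F_2^\kappa$ such that, with probability at least $2/5$, all of the following hold:*

1. $\sqrt{p_Y(S_0)\,p_Y(S_1)}\ge2^{-20m-1}q(S_0)$;
2. $F_Y(S_0)+F_Y(S_1)=e_I$;
3. *$\Pr[I=i\mid Y]\le20/\kappa$ at $i=I$;*
4. *$\omega(Y,I,v)\le\tau$ for all $v\in A$, where $\tau=40e^\varepsilon m/n$.*

*Proof.* We bound the four failure probabilities in turn.

*Property 1.* Let $H_j$ be the conditional entropy $H(S\mid Y)$ in the experiment with $j$ users, so $0\le H_j\le jm$. By telescoping, some $j$ with $\lfloor n/2\rfloor<j\le n$ has $H_j-H_{j-1}\le2m$. Fix this $j$.

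Given $I$, $A$ and the messages at the positions $A$, the remaining messages and marks form the experiment with $j-1$ users. The mark of user 1 is an independent fair bit. Hence $H(S\mid Y,I,A)=1+H_{j-1}$, and the mutual information between $S$ and $(I,A)$ given $Y$ is at most $2m-1$.

This mutual information equals $\mathbf E[(\iota_0+\iota_1)/2]$, where
$$\iota_b=\log\frac{q(S_0)/2}{p_Y(S_b)}.$$
The negative part of an information density has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. Therefore $\mathbf E[(\iota_0^++\iota_1^+)/2]\le2m$. By Markov's inequality, $(\iota_0+\iota_1)/2\le20m$ except with probability $1/10$. This inequality is Property 1.

*Property 2.* Given the messages of $i\le n$ users, we can estimate their sum as follows. Add encodings of $e_1$ for $n-i$ simulated users, shuffle, run the analyzer, subtract $(n-i)e_1$, and keep the first $\kappa$ coordinates. On the messages at the positions $S$, this returns the sum of the marked inputs with probability at least $9/10$.

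Fix the coins of this procedure so that the bound still holds in the experiment. Let $F_y(T)$ be its output on the messages of $y$ at the positions $T$, or $0$ if $m$ does not divide $|T|$. Its error probabilities on $S_0$ and on $S_1$ average to at most $1/10$. So Property 2 fails with probability at most $2/10$.

*Property 3.* Let $n_i$ be the number of users with input $e_i$. By symmetry, $\Pr[I=i\mid Y]=\mathbf E[n_i/j\mid Y]$. The quantity in Property 3 thus has expectation
$$\mathbf E\sum_i\Pr[I=i\mid Y]^2\le\mathbf E\sum_i(n_i/j)^2\le\frac1\kappa+\frac1j\le\frac2\kappa .$$
Property 3 fails with probability at most $1/10$.

*Property 4.* Modify the inputs of users $2,\dots,j$ before they are encoded. Keep one copy of each vector that occurs an odd number of times among them, and change all their other inputs to $e_I$. An even number of inputs is reassigned, so their sum over $\mathbb F_2$ is preserved.

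At least $j-\kappa\ge n/4$ users, including user 1, now hold $e_I$. These users are exchangeable. Given the inputs and $Y$, each position therefore lies in $A$ with probability at most $4/n$.

Keep the function $\omega$ from the original experiment. Since $\sum_v\omega(y,i,v)\le m$, the sum $\sum_{v\in A}\omega(Y,I,v)$ has expectation at most $4m/n$ in the modified experiment. There, Property 4 fails with probability at most $e^{-\varepsilon}/10$.

For fixed inputs, $(Y,A)$ is the same randomized function of the transcript of users $2,\dots,j$ in both experiments. Since $j-1\ge\lfloor n/2\rfloor$, privacy applies. The failure probability in the original experiment is at most $e^\varepsilon\cdot e^{-\varepsilon}/10+1/10=2/10$.

The four failure probabilities sum to at most $3/5$. $\square$

*Proof of Theorem 3(a).* Let $N=jm$, with $j$ as in Lemma 6. For a possible transcript $y$ and a word $a\in\mathbb F_2^\kappa$, define
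$$\psi_a(T)=\sqrt{p_y(T)}\,(-1)^{a\cdot F_y(T)},\qquad \widehat\psi_a(W)=2^{-N/2}\sum_{T\subseteq[N]}(-1)^{|W\cap T|}\psi_a(T).$$
Both are unit vectors indexed by subsets of $[N]$. Encode $a$ by the indicator vector of a random set $W$, drawn with probability $\widehat\psi_a(W)^2$.

By Parseval's identity, every $B\subseteq[N]$ satisfies
$$\mathbf E_W(-1)^{|W\cap B|}=\sum_T\psi_a(T)\,\psi_a(T\triangle B).$$
Multiplying by $(-1)^{a_i}$ and averaging over uniform $a$ gives
$$\Gamma_y(i,B):=\mathbf E_{a,W}(-1)^{a_i+|W\cap B|}=\sum_{T:\ F_y(T)+F_y(T\triangle B)=e_i}\sqrt{p_y(T)\,p_y(T\triangle B)}.$$
Every term on the right is nonnegative, so wrong answers of the analyzer cannot cancel correct ones. Keeping only those $T$ that are values of $S_0$ satisfying Properties 1 and 2, we obtain
$$\Gamma_Y(I,A)\ge2^{-20m-1}\Pr[\text{Properties 1 and 2}\mid Y,I,A].$$

Properties 3 and 4 depend only on $(Y,I,A)$. Call a triple *good* if it satisfies both. By Lemma 6 and averaging, we can fix $y$ such that
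$$\mathbf E\big[\mathbf 1[(y,I,A)\text{ is good}]\cdot\Gamma_y(I,A)\ \big|\ Y=y\big]\ge2^{-20m}/5.\tag{1}$$

The decoder for $i$ chooses a set $B$ of $m$ positions with probability
$$\nu_i(B)=\frac\kappa{20}\,\Pr[I=i,A=B\mid Y=y]\cdot\mathbf 1[(y,i,B)\text{ is good}]$$
and outputs the parity of the codeword on $B$. By Property 3 these probabilities sum to at most $1$. With the remaining probability it outputs a random bit. By Properties 3 and 4 it reads each position with probability at most $\tau\le40e^\varepsilon m^2/N$.

For uniform $a$ and $i$, its correlation with $a_i$ is
$$\frac1\kappa\sum_{i,B}\nu_i(B)\,\Gamma_y(i,B)\ge2^{-20m}/100,$$
by (1). For each $a$, fix a set $W$ that maximizes the correlation averaged over $i$. The result is an $(m,\,40e^\varepsilon m^2,\,2^{-20m}/200)$-average-case smooth code from $\kappa$ bits to $N\le nm$ bits. Fact 2 completes the proof. $\square$

For the other direction we turn a linear code into a layout.

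**Lemma 7.** *Under the hypothesis of Theorem 3(b), for every constant $t$ there is a layout for $\mathbb F_2^d$ with privacy parameter $t$, $L=d^{O(1)}$, $\ell=O(1)$ and $b=3$.*

*Proof.* *Probes for $t=1$.* Take a $q$-query linear code of dimension $d$ and length $N$. Let the sites be its positions, and let $\pi(\mathbf 1_z)$ be column $z$ of its generator matrix.

By [21], each $u$ has $M=\Omega(N)$ disjoint sets of at most $q$ positions, each of which predicts bit $u$ of a uniform message with positive advantage. We take the same $M$ for all $u$. Since the code is linear, $e_u$ lies in the span of the columns in each such set.

Let $\ell_1=\max\{q,\lceil N/M\rceil\}=O(1)$, and append zero columns until the length is $M\ell_1$. Extend the $M$ sets to a partition into blocks of size $\ell_1$. The probe sequence for $u$ is a uniform block in uniform order, with coefficients that express $e_u$. Each of its sites is uniform.

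*From $t$ to $t+1$.* Given $\pi:\mathbb F_2^Z\to\mathbb F_2^d$ and probe sequences with parameter $t$, apply the previous construction in dimension $|Z|$ and compose the two linear maps. Replace each probe $(z_j,\beta_j)$ by an independently drawn probe sequence for $z_j$, scaled by $\beta_j$. Call this group $j$.

Consider any $t+1$ of the new probes. A group containing exactly one of them contributes an independent uniform site. At most $(t+1)/2\le t$ groups contain two or more. Their contribution depends on $u$ only through the corresponding sites $z_j$, whose joint distribution does not depend on $u$. After constantly many such steps, the number of sites is still polynomial and the number of probes is constant.

*Relations.* Add $d$ sites, named $1,\dots,d$, that map to $e_1,\dots,e_d$. For each old site $z$ and $0\le i<d$, add a site $(z,i)$ that maps to $\pi(\mathbf 1_z)$ with all coordinates after the $i$th set to zero. Write $(z,d)=z$. The vectors
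$$\mathbf 1_{(z,0)}\qquad\text{and}\qquad\mathbf 1_{(z,i)}+\mathbf 1_{(z,i-1)}+\pi(\mathbf 1_z)_i\,\mathbf 1_i\quad(1\le i\le d)$$
lie in the kernel. They form a triangular system with one vector for each site other than $1,\dots,d$, and so are a basis of the kernel. $\square$

*Proof of Theorem 3(b).* Use Lemma 7 with $t=\lceil4c\rceil+8$. Let $n\ge L^4$ be larger than a suitable constant, and put $h=\lfloor n/2\rfloor$. Run Algorithm 1 with $\mu=\sqrt n$, $\rho=1$, $K=t$ and $\eta=n^{-c-2}$.

Then $m_0=O(1)$ suffices in Lemma 4, so each user sends $O(1)$ messages of $O(\log n)$ bits. Since $\mu L/h=O(n^{-1/4})$, both the first term of $\delta^*$ and the term with the Poisson tail are $O(n^{1-(t+1)/4})=O(n^{-c-1})$. Also $L\eta\le n^{-c-1}$, and the other two terms are $\exp(-n^{\Omega(1)})$. Hence $\delta^*\le n^{-c}$. $\square$

## 3 Conclusion and Open Problems

One round of shuffling can sum sparse vectors exactly, with statistical security, at a cost per user close to the size of her own input. The work of hiding the supports is divided among the honest users, and Theorems 1 and 2 determine it up to a subpolynomial factor.

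We have not determined that factor. For $s=1$, $d=n$, $h=n/2$ and inverse-polynomial $\delta$, the number of messages lies between $\Omega(\log n/\log\log n)$ and $2^{O(\sqrt{\log n\log\log n})}$. Theorem 3(a) loses a factor $2^{O(m)}$, so it does not say whether polylogarithmically many messages would require better codes.

Theorem 3 also leaves a gap between linear and general codes. It would be closed by extracting a linear code from an arbitrary protocol. Finally, our polylogarithmic factors are large, and reducing them is necessary before the protocol can be practical.
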